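\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sy}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The number and the degeneracy of infeasible stationary points in polynomial semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constraint violation of a nonlinear semidefinite program with $n$ variables, $l$ equations and a matrix inequality of order $m$, whose data are polynomials of degree at most $p$. No constraint qualification or genericity is assumed. Let $\kappa=\max\{1,m/\sqrt n\}$. We prove that the violation has at most $3^lp^n(27\kappa)^{n+1}$ stationary values. For $p\ge2$ we construct strictly feasible problems, without equations, that have at least $\lfloor p/2\rfloor^n(\kappa/24)^{n+1}-1$ infeasible local minimizers with distinct violations. We also prove a {\L}ojasiewicz gradient inequality and a local H\"older error bound of order $(28p\kappa)^n$. The order previously known in the gradient inequality was exponential in $mn$. For $p\ge2$ our order is optimal up to a constant factor when $n$ is fixed, and in general it cannot be lowered below $(cp\kappa^{2/3})^n$ for an absolute constant $c>0$. As a consequence we obtain an explicit rate of convergence for bounded runs of the feasibility phase of SQP-type methods.
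\end{abstract}

\section{Introduction}

We consider the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{nsdp}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad h(x)=0,\quad G(x)\preceq0,
\end{equation}
where $f:\R^n\to\R$, $h:\R^n\to\R^l$ and $G:\R^n\to\Sy^m$ have polynomial entries of degree at most $p$, with $p\ge1$. Here $\Sy^m$ is the space of real symmetric matrices of order $m$. The problem may have no feasible point. Writing $\lambda_1$ for the largest eigenvalue, we measure the violation by
\[
v(x):=\|h(x)\|_1+[\lambda_1(G(x))]_+ .
\]

Infeasibility detection by sequential quadratic programming (SQP) was developed in \cite{BCN,BCW}, and optimization over the points of least violation in \cite{DZ}. Fu and Chen \cite{FC} combined the two for NSDP. The accumulation points of their method are stationary for $v$. When such a point is infeasible, it is a Fritz-John point of a shifted problem
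\begin{equation}\label{shift}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad h(x)=b,\quad G(x)\preceq tI_m,
\end{equation}
in which $\|b\|_1+t$ is a stationary value of $v$. This shift need not be the globally least one. In their experiment with a feasible Rosen--Suzuki problem, two of fifteen runs end at infeasible points, with two different shifts. They leave the rate of convergence to infeasible stationary points for future research. This suggests three questions: 1) how many different values of the violation can such a method return; 2) how slowly can it converge to an infeasible stationary point; and 3) how strongly does the objective react to an error in the shift?

On the first question, sharp orders of growth are known for the topology of intersections of few quadrics \cite{DIK,Ler}, and the algebraic degree of generic linear semidefinite programs is known \cite{NRS}. We know of no sharp count for nonlinear matrix inequalities.

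The other two questions concern {\L}ojasiewicz exponents. We say that an error bound with exponent $1/E$, or a gradient inequality with exponent $1-1/E$, has \emph{order} $E$. As recalled in \cite{BM}, the question of the error bound exponent of semidefinite systems without a Slater point goes back to Lewis and Pang \cite{LP}. Sturm \cite{Sturm} answered it for linear systems. For polynomial matrices, Dinh and Pham \cite{DP} used the estimate of D'Acunto and Kurdyka \cite{DK} to prove both inequalities for $\lambda_1(G(x))$ with order
\[
(p+3)(3p+6)^{2n+m(n+1)-1}.
\]
The semialgebraic estimates of Basu and Mohammad-Nezhad \cite{BM}, applied to a description by minors, give error bounds of order $(8pm)^{2(n+7)}$ at isolated solutions and $(pm)^{O(n^2)}$ in general.

Our results are expressed through the parameter
\[
\kappa:=\max\{1,\ m/\sqrt n\}.
\]
\begin{itemize}
\item \emph{Number of stationary values.} The violation has at most $3^lp^n(27\kappa)^{n+1}$ stationary values and at most that many strict local minimizers (Theorem \ref{count}). For $p\ge2$ and $l=0$, a strictly feasible problem can have $\lfloor p/2\rfloor^n(\kappa/24)^{n+1}-1$ infeasible strict local minimizers with distinct values (Theorem \ref{many}). Hence, for $p\ge2$ and $l\le n$, the largest number of stationary values is $p^n\kappa^{n+1}$ up to a factor $2^{O(n)}$.

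\item \emph{Degeneracy.} The gradient inequality and the local error bound hold with order $(28p\kappa)^n$ at every point, isolated or not, for any number of equations (Theorem \ref{loj}). For $p\ge2$ the worst order is at least
\[
2\Big(\lfloor p/2\rfloor\max\big\{\lceil m/n\rceil,\ \kappa^{2/3}/27\big\}\Big)^n
\]
(Theorem \ref{flat}). It is therefore $\Theta((pm)^n)$ for fixed $n$. Its logarithm is $\Theta(n\log(p\kappa))$, with absolute constants, whenever $p\ge4$ or $\kappa\ge200$. When the largest eigenvalue is positive and simple, the worst order is $(p\max\{1,m/n\})^n$ up to a factor $2^{O(n)}$.

\item \emph{Convergence and sensitivity.} With $E=(28p\kappa)^n$, bounded runs of the feasibility phase converge at the rate $O(k^{-1/(E-2)})$ (Theorem \ref{rate}). Near a local minimizer of $f$ on a sublevel set of $v$, an extra violation $\tau$ lowers $f$ by at most $O(\tau^{1/E})$.
\end{itemize}
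The factor $\sqrt n$ is specific to semidefinite constraints. For $m$ scalar inequalities, our upper bounds hold with $m/n$ in place of $m/\sqrt n$. Thus $n$ quadratic inequalities in $n$ variables allow only $2^{O(n)}$ stationary values, while a quadratic matrix inequality of order $n$ allows $n^{n/2}2^{-O(n)}$ of them. We do not close the gap between $\kappa^{2/3}$ and $\kappa$ in the second item.

Section \ref{s2} fixes notation, and Section \ref{s3} states the algorithm. The upper bounds are proved in Section \ref{s4} and applied to the algorithm in Section \ref{s5}. Section \ref{s6} constructs the worst-case problems, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[a]_+=\max\{a,0\}$. In the proofs, $c$ and $C$ are positive constants that may depend on the data and may change from line to line. For $\rho\ge0$ let
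\[
P^\rho(x):=\rho f(x)+v(x),\qquad \hat G(x):=\diag(G(x),0)\in\Sy^{m+1}.
\]
Then $P^0=v$ and $\lambda_1(\hat G)=[\lambda_1(G)]_+$. Let $\nu(x)$ be the multiplicity of $\lambda_1(\hat G(x))$, and let $W(x)$ be the compact convex set of pairs $(\mu,Y)\in\R^l\times\Sy^{m+1}$ with
\[
\|\mu\|_\infty\le1,\quad \mu_ih_i(x)=|h_i(x)|\ \ \forall i,\quad Y\succeq0,\quad \tr Y=1,\quad \hat G(x)Y=\lambda_1(\hat G(x))Y .
\]
Put
\[
\partial P^\rho(x):=\{\rho\nabla f(x)+Dh(x)^T\mu+D\hat G(x)^*Y:\ (\mu,Y)\in W(x)\},\qquad
R^\rho(x):=\dist(0,\partial P^\rho(x)).
\]
The map $\partial P^\rho$ has a closed graph. By Danskin's theorem, $(P^\rho)'(x;d)=\max\{w^Td:w\in\partial P^\rho(x)\}$. In particular, if $R^\rho(x)>0$, then $(P^\rho)'(x;d)=-R^\rho(x)$ for some unit vector $d$. We call $x$ a \emph{stationary point}, and $P^\rho(x)$ a \emph{stationary value}, if $R^\rho(x)=0$. For $\rho=0$ and $v(x)>0$ these are the infeasible stationary points of \cite{FC}.

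The first lemma is the rank reduction of Barvinok and Pataki \cite{Bar,Pat}.

\begin{Lemma}\label{rank}
Every $w\in\partial P^\rho(x)$ is produced by a pair $(\mu,Y)\in W(x)$ such that $\mathcal A:=\{i:|\mu_i|<1\}$ has at most $n$ elements and $Y$ has rank at most $\min\{\nu(x),\sqrt{2n}\}$.
\end{Lemma}

\begin{proof}
Take an extreme point of the set of pairs that produce $w$, and let $r\ge1$ be the rank of $Y$. Then $r\le\nu(x)$ and $h_{\mathcal A}(x)=0$. The pairs $(\mu',Y')$ with $\mu'$ supported on $\mathcal A$ and $\operatorname{range}Y'\subseteq\operatorname{range}Y$ form a space of dimension $|\mathcal A|+r(r+1)/2$. If a nonzero one satisfied $\tr Y'=0$ and $Dh(x)^T\mu'+D\hat G(x)^*Y'=0$, we could move along it in both directions, contrary to extremality. Hence $|\mathcal A|+r(r+1)/2\le n+1$, which gives $|\mathcal A|\le n$ and $r^2\le2n$.
\end{proof}

A \emph{well} of a continuous function $\varphi:\R^n\to\R$ is a nonempty compact set $K$ with $\min_K\varphi<\min_{\partial K}\varphi$. It remains a well when $\varphi$ is changed by a sufficiently small amount on $K$.

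\begin{Lemma}\label{tilt}
Let $K_1,\dots,K_N$ be disjoint wells of $\varphi$. For almost every small $w\in\R^n$, the function $\varphi(x)+w^Tx$ has a strict local minimizer in each $K_i$, and these $N$ minimizers have distinct values.
\end{Lemma}

\begin{proof}
The function $c_i(w):=\min_{x\in K_i}(\varphi(x)+w^Tx)$ is concave and Lipschitz. Where it is differentiable, the minimizer is unique and equals $\nabla c_i(w)$. For small $w$ this minimizer is interior to $K_i$. For $i\ne j$, the gradient of $c_i-c_j$ is nonzero almost everywhere, since the wells are disjoint. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $\{c_i=c_j\}$ has measure zero.
\end{proof}

\section{Description of algorithm}\label{s3}

Fix $\rho\ge0$. The linear model of $P^\rho$ at an iterate $x_k$ is the convex function
\[
l_k(d):=\rho\big(f(x_k)+\nabla f(x_k)^Td\big)+\|h(x_k)+Dh(x_k)d\|_1+[\lambda_1(G(x_k)+DG(x_k)d)]_+ .
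\]

\medskip\noindent\textbf{Algorithm 1.} Choose $x_0\in\R^n$, $\eta,\gamma\in(0,1)$ and $0<b_1\le b_2$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $B_k\in\Sy^n$ with $b_1I\preceq B_k\preceq b_2I$, and let $d_k$ minimize $l_k(d)+\frac12d^TB_kd$. Stop if $d_k=0$.
\item Put $\Delta_k:=l_k(0)-l_k(d_k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with
\[
P^\rho(x_k+\alpha d_k)\le P^\rho(x_k)-\eta\alpha\Delta_k ,
\]
and set $x_{k+1}:=x_k+\alpha_kd_k$.
\end{enumerate}
This is the standard penalty SQP iteration. For $\rho=0$, Step 1 is the feasibility subproblem of \cite{FC}. If $f$ is constant and both phases of that method use the same matrix, its second subproblem returns the same direction, and its iterates are those of Algorithm 1. Comparing $d_k$ with $d=0$ gives
\begin{equation}\label{pred}
\Delta_k\ge\tfrac12b_1\|d_k\|^2 .
\end{equation}
Moreover, $d_k=0$ exactly when $x_k$ is stationary. Otherwise $(P^\rho)'(x_k;d_k)\le-\Delta_k<0$, so the line search terminates.

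\section{Stationary values and error bounds}\label{s4}

We will lift $P^\rho$ to a polynomial that has many variables but is only quadratic in most of them. The next lemma treats such polynomials. The use of the normalized blow-up for {\L}ojasiewicz exponents is due to Lejeune-Jalabert and Teissier \cite{LT}. The idea of bounding its exceptional multiplicities by a B\'ezout number is taken from Ein and Lazarsfeld \cite{EL}.

We need the multihomogeneous B\'ezout theorem \cite{MS}: a system of $k+q$ polynomials on $\CC^k\times\CC^q$ with bidegrees at most $(a_i,b_i)$ has no more isolated zeros than the coefficient of $\alpha^k\beta^q$ in $\prod_i(a_i\alpha+b_i\beta)$.

\begin{Lemma}\label{bezout}
Let $F(x,y)$ be a polynomial on $\CC^k\times\CC^q$ of degree at most $p$ in $x$ and at most $2$ in $y$, and put $B:=(2p)^k\binom{k+q}{k}$.

(a) The critical set of $F$ has at most $B$ irreducible components, and $F$ is constant on each.

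(b) If $F(\bar z)=0$, then $|F(z)|^{1-1/(B+1)}\le C\|\nabla F(z)\|$ near $\bar z$.
\end{Lemma}

\begin{proof}
We may assume that $F$ is not constant. Put $N=k+q$, and let $\pi:X\to\CC^N$ be the normalization of the blow-up of the ideal generated by the partial derivatives of $F$. The map $\pi$ is proper and surjective, and is an isomorphism outside the critical set. Locally on $X$ we have $\nabla F\circ\pi=g\,\xi$, with a regular function $g$ and a nowhere vanishing vector $\xi$. The map $(\pi,[\xi]):X\to\CC^N\times\mathbb P^{N-1}$ is finite. The functions $g$ define a divisor $\sum_ir_iD_i$, with $r_i\ge1$, whose support is the preimage of the critical set.

Since $X$ is normal, each $D_i$ has a dense Zariski open subset $D_i^\circ$ that meets no other $D_j$, along which $X$ and $D_i$ are smooth, and on which $(\pi,[\xi])$ restricts to an immersion. Near a point of $D_i^\circ$ we take holomorphic coordinates $(u,w)\in\CC\times\CC^{N-1}$ with $D_i=\{u=0\}$, and rescale $\xi$ so that
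\begin{equation}\label{local}
\nabla F(\pi(u,w))=u^{r_i}\xi(u,w).
\end{equation}
All first derivatives of $F\circ\pi$ are then divisible by $u^{r_i}$. Hence $F\circ\pi$ equals a constant $c_i$ on $D_i$, and $F\circ\pi-c_i$ vanishes along $D_i$ to order at least $r_i+1$.

We claim that
\begin{equation}\label{sum}
\textstyle\sum_ir_i\le B.
\end{equation}
The maps $(w,\lambda)\mapsto(\pi(0,w),\lambda\xi(0,w))$, $\lambda\ne0$, describe an algebraic immersion of a $\CC^*$-bundle over $D_i^\circ$ into $\CC^N\times\CC^N$. This bundle has dimension $N$. Consider the affine maps $\sigma:\CC^N\to\CC^N$ whose graph meets the immersion transversally at some point. They form a constructible set, which is open in the Euclidean topology. It is nonempty, because a generic affine $N$-plane through a given point of the image is a transversal graph. So it contains a dense Zariski open set, and one map $\sigma$ serves for all $i$.

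Take coordinates as above at a transversal point. By the implicit function theorem, the equation
\[
\lambda\xi(u,w)=\sigma(\pi(u,w))
\]
has a locally unique solution $(w(u),\lambda(u))$, and $\lambda(0)\ne0$. For small $\tau\ne0$, the equation $u^{r_i}=\tau\lambda(u)$ has $r_i$ distinct small roots, all nonzero. By \eqref{local}, each gives a solution $z=\pi(u,w(u))$ of
\begin{equation}\label{pert}
\nabla F(z)=\tau\sigma(z).
\end{equation}
These solutions are isolated. Indeed, a nearby solution $\pi(u',w')$ satisfies the previous equation with $\lambda'=(u')^{r_i}/\tau$. Local uniqueness gives $(w',\lambda')=(w(u'),\lambda(u'))$, so $u'$ is one of the $r_i$ roots. The solutions obtained for the various $i$ and $u$ are distinct, as $\pi$ is injective off the divisor.

In \eqref{pert}, $q$ equations have bidegree at most $(p,1)$, and $k$ have bidegree at most $(p,2)$. The number of isolated solutions is therefore at most
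\[
p^k\sum_j\binom qj\binom kj2^j\le(2p)^k\binom{k+q}{k}.
\]
This proves \eqref{sum}. Part (a) follows, since the critical set is the union of the irreducible closed sets $\pi(D_i)$.

For (b), let $U$ be the Zariski open neighborhood of $\bar z$ on which $F$ takes no nonzero critical value. Every $D_i$ that meets $\pi^{-1}(U)$ has $c_i=0$, and $B(r_i+1)\ge(B+1)r_i$ by \eqref{sum}. Thus $(F\circ\pi)^B/g^{B+1}$ has no pole along any divisor of $\pi^{-1}(U)$, and is regular by normality. Since $\pi$ is proper, $|F|^B\le C\|\nabla F\|^{B+1}$ on a compact neighborhood of $\bar z$.
\end{proof}

We apply the lemma with $k\in\{n,n+1\}$ and $q\le n+r(m+1)$, where $r\le\min\{\nu,\sqrt{2n}\}$. From $\binom{k+q}{k}\le(\mathrm e(k+q)/k)^k$ we get
\begin{equation}\label{size}
B\le\big(4\mathrm ep(1+rm/n)\big)^k\le(27p\kappa_\nu)^k,\qquad
\kappa_\nu:=\min\big\{\kappa,\ \max\{1,\nu m/n\}\big\}\le\kappa .
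\end{equation}

The lifting is a variant of the one in \cite{DP}. Let $(\mu,Y)\in W(x)$ be as in Lemma \ref{rank}. Its \emph{pattern} consists of $\mathcal A$ and the signs $\mu_i=\pm1$, $i\notin\mathcal A$. There are at most $3^l$ patterns, and each defines a polynomial matrix
\[
M:=\hat G+\Big(\rho f+\sum_{i\notin\mathcal A}\mu_ih_i\Big)I_{m+1}.
\]
For any integer $r\ge\operatorname{rank}Y$ we can write $Y=LL^T$ with $L\in\R^{(m+1)\times r}$. If the pair produces $w\in\partial P^\rho(x)$, then
\begin{equation}\label{lift}
\|L\|_F=1,\quad h_{\mathcal A}(x)=0,\quad M(x)L=P^\rho(x)L,\quad Dh_{\mathcal A}(x)^T\mu_{\mathcal A}+DM(x)^*(LL^T)=w .
\end{equation}

\begin{Theorem}\label{count}
Let the data of \eqref{nsdp} be polynomials of degree at most $p$. For every $\rho\ge0$, the function $P^\rho$ has at most $3^lp^n(27\kappa)^{n+1}$ stationary values and at most that many strict local minimizers.
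\end{Theorem}

\begin{proof}
Fix a pattern, and let $V$ be a finite set of stationary values for which \eqref{lift} holds with this pattern and $w=0$. Choose $a\in\R\setminus V$, take $r=\lfloor\sqrt{2n}\rfloor$, and define
\[
F(x,s;\mu_{\mathcal A},L):=s^p+\mu_{\mathcal A}^Th_{\mathcal A}(x)+\tr\big(L^T(M(x)-(a+s^p)I)L\big).
\]
It has degree at most $p$ in $(x,s)\in\CC^{n+1}$ and at most $2$ in the other variables. At a critical point we have $h_{\mathcal A}(x)=0$ and $(M(x)-(a+s^p)I)L=0$, so $F=s^p$. Since $F$ is constant on each irreducible component of the critical set, so is $s$.

By \eqref{lift}, each $t\in V$ gives a critical point for each of the $p$ distinct complex roots of $s^p=t-a$. Lemma \ref{bezout}(a) and \eqref{size} yield $p|V|\le(27p\kappa)^{n+1}$. Summing over the patterns proves the first assertion.

Finitely many strict local minimizers lie in disjoint wells. By Lemma \ref{tilt}, some function $(\rho f(x)+w^Tx)+v(x)$ has at least as many stationary values. The first assertion applies to it.
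\end{proof}

\begin{Theorem}\label{loj}
Let the data of \eqref{nsdp} be polynomials of degree at most $p$, let $\bar x\in\R^n$, and let $E\ge(28p\kappa_{\nu(\bar x)})^n$. In particular, $E=(28p\kappa)^n$ is always allowed. The following hold for $x$ near $\bar x$.

(a) For each fixed $\rho\ge0$, $\ |P^\rho(x)-P^\rho(\bar x)|^{1-1/E}\le C\,R^\rho(x)$.

(b) With $X^*:=\{z:v(z)\le v(\bar x)\}$, $\ \dist(x,X^*)\le C\,[v(x)-v(\bar x)]_+^{1/E}$.

(c) If $\bar x$ is a local minimizer of $f$ on $X^*$, then $f(x)\ge f(\bar x)-C\,[v(x)-v(\bar x)]_+^{1/E}$.
\end{Theorem}

\begin{proof}
(a) Otherwise there are $x_j\to\bar x$ and $w_j\in\partial P^\rho(x_j)$ such that $e_j:=P^\rho(x_j)-P^\rho(\bar x)\ne0$ and $\|w_j\|=o(|e_j|^{1-1/E})$. For large $j$ we have $\nu(x_j)\le\nu(\bar x)$. So \eqref{lift} holds with $r=\min\{\nu(\bar x),\lfloor\sqrt{2n}\rfloor\}$ and some $y_j=(\mu^j_{\mathcal A},L_j)$. After passing to a subsequence, the pattern is fixed and $y_j\to\bar y$. Define
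\[
F(x;\mu_{\mathcal A},L):=\mu_{\mathcal A}^Th_{\mathcal A}(x)+\tr\big(L^T(M(x)-P^\rho(\bar x)I)L\big).
\]
By \eqref{lift}, $F(x_j;y_j)=e_j$ and $\nabla F(x_j;y_j)=(w_j,0,2e_jL_j)$. Hence $F(\bar x;\bar y)=0$, and $\|\nabla F\|=o(|F|^{1-1/E})$ along the sequence. This contradicts Lemma \ref{bezout}(b), because $B+1\le E$ by \eqref{size} with $k=n$.

(b) Put $\psi:=[v-v(\bar x)]_+^{1/E}$. By (a), there is $c>0$ such that, at each point near $\bar x$ where $\psi>0$, the derivative of $\psi$ in some unit direction is at most $-2c$. Let $z$ minimize $\psi(z)+c\|z-x\|$. Then $\|z-x\|\le\psi(x)/c$, so $z$ is near $\bar x$. Its minimality forces $\psi(z)=0$.

(c) Let $z$ be a point of $X^*$ nearest to $x$. Then $f(z)\ge f(\bar x)$ and $f(x)\ge f(z)-C\|x-z\|$. Now use (b).
\end{proof}

If $G$ is diagonal, the single column $L=(\sqrt{Y_{ii}})_i$ satisfies \eqref{lift}. We can then take $r=1$, and both theorems hold with $\max\{1,m/n\}$ in place of $\kappa$.

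\section{Global convergence}\label{s5}

The passage from a gradient inequality to a rate follows \cite{AB,BP}, with the nearby-point argument of \cite{DIL}. Our contribution here is the explicit order.

\begin{Theorem}\label{rate}
Let the data of \eqref{nsdp} be polynomials of degree at most $p$, fix $\rho\ge0$, and put $E=(28p\kappa)^n$. If Algorithm 1 generates a bounded infinite sequence, then it converges to a stationary point $x^*$ of $P^\rho$, and
\[
P^\rho(x_k)-P^\rho(x^*)=O\big(k^{-E/(E-2)}\big),\qquad\|x_k-x^*\|=O\big(k^{-1/(E-2)}\big).
\]
\end{Theorem}

\begin{proof}
Write $P=P^\rho$. The models $l_k$ are uniformly Lipschitz, so $\{d_k\}$ is bounded by \eqref{pred}. There is $\Lambda>0$ with $|P(x_k+d)-l_k(d)|\le\Lambda\|d\|^2$ for all $k$ and all $\|d\|\le1+\sup_j\|d_j\|$. Convexity of $l_k$ gives
\[
P(x_k+\alpha d_k)\le P(x_k)-\alpha\Delta_k+\Lambda\alpha^2\|d_k\|^2\qquad(0\le\alpha\le1).
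\]
With \eqref{pred}, this bounds $\alpha_k$ away from zero. Let $P^*:=\lim P(x_k)$ and $e_k:=P(x_k)-P^*>0$. Then
\begin{equation}\label{desc}
e_k-e_{k+1}\ge c\Delta_k,
\end{equation}
so $\Delta_k\to0$ and $d_k\to0$.

Put $\Lambda':=\Lambda+b_2/2$. By the definition of $d_k$,
\begin{equation}\label{minor}
P(z)\ge l_k(d_k)-\Lambda'\|z-x_k\|^2\qquad(\|z-x_k\|\le1).
\end{equation}
Let $z_k$ minimize $P(z)+(\Lambda'+1)\|z-x_k\|^2$ on this ball. For large $k$, comparison with $x_k+d_k$ gives $\|z_k-x_k\|^2\le(\Lambda+\Lambda'+1)\|d_k\|^2$. Thus $z_k$ is interior to the ball, and $R^\rho(z_k)\le C\|d_k\|$.

The accumulation points of $\{x_k\}$ form a compact set on which $P=P^*$. Theorem \ref{loj}(a) holds with one constant in a neighborhood of this set, so $P(z_k)-P^*\le C\|d_k\|^{E/(E-1)}$ for large $k$. By \eqref{minor} and \eqref{pred},
\begin{equation}\label{gap}
e_k=\Delta_k+l_k(d_k)-P^*\le\Delta_k+C\|d_k\|^2+C\|d_k\|^{E/(E-1)}\le C\Delta_k^{E/(2E-2)} .
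\end{equation}
Combining \eqref{pred}, \eqref{desc} and \eqref{gap}, we find
\[
\|d_k\|\le C\,\frac{\Delta_k}{\Delta_k^{1/2}}\le C\,\frac{e_k-e_{k+1}}{e_k^{1-1/E}}\le C\big(e_k^{1/E}-e_{k+1}^{1/E}\big).
\]
Hence $x_k$ converges to some $x^*$, and $\|x_k-x^*\|\le Ce_k^{1/E}$. The limit is stationary because $z_k\to x^*$ and $R^\rho(z_k)\to0$. Finally, \eqref{desc} and \eqref{gap} give $e_k-e_{k+1}\ge ce_k^{2-2/E}$. By convexity of $t\mapsto t^{-(1-2/E)}$, the quantity $e_k^{-(1-2/E)}$ eventually increases by at least a fixed amount at each step. Both rates follow.
\end{proof}

\section{Worst-case examples}\label{s6}

All problems in this section have $l=0$; identically zero equations may be appended. The next lemma turns a Schur complement, which can have high degree, into a largest eigenvalue.

\begin{Lemma}\label{real}
Let $A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ have polynomial entries of degree at most $s$, where $A_{11}$ is square of order $k'\ge0$ and $A_{22}$ has $k\ge1$ columns. Let $H_0:\R^n\to\Sy^k$ have degree at most $2s$. Suppose that $A_{11}$ is invertible on a compact set $\Omega$, and put $S:=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Let $G_K(x)\in\Sy^{k'+k}$, of degree at most $2s$, be the matrix of the quadratic form
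\[
Q(y,\xi):=\xi^TH_0\xi+\|KA_{21}y+A_{22}\xi\|^2-K\|KA_{11}y+A_{12}\xi\|^2 .
\]

(a) As $K\to\infty$, $\lambda_1(G_K)\to\lambda_1(H_0+S^TS)$ uniformly on $\Omega$.

(b) If $H_0=0$, then $\lambda_1(G_K)\ge0$ on $\R^n$. For large $K$, also $\frac12\|S\|^2\le\lambda_1(G_K)\le2\|S\|^2$ on $\Omega$.
\end{Lemma}

\begin{proof}
Put $H:=H_0+S^TS$ and $w:=KA_{11}y+A_{12}\xi$. On $\Omega$,
\[
Q=\xi^TH_0\xi+\|S\xi+A_{21}A_{11}^{-1}w\|^2-K\|w\|^2,\qquad\|y\|\le\frac CK(\|w\|+\|\xi\|).
\]
Take $w=0$ and let $\xi$ be a leading eigenvector of $H$. This gives the lower estimates on $\Omega$ in (a) and (b). For large $K$ we also have
\[
Q\le\Big(\lambda_1(H)+\frac CK\Big)\|\xi\|^2-\frac K2\|w\|^2\le\Big(\lambda_1(H)+\frac{C'}K\Big)(\|\xi\|^2+\|y\|^2),
\]
and $Q\le2\|S\xi\|^2$ if $H_0=0$. These are the upper estimates. Finally, at every $x\in\R^n$ the linear map $(y,\xi)\mapsto w$ has a nonzero kernel, and $Q\ge0$ on it if $H_0=0$.
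\end{proof}

In applications, the first block row of $A$ lists linear equations that determine $k'$ auxiliary unknowns from $\xi$, and the second block row then computes $S\xi$.

\subsection{Many infeasible local minimizers}

We use two facts about the variety $V\subseteq\CC^{k\times k}$ of matrices of rank at most $k-r$. First, it has codimension $r^2$ and degree
\begin{equation}\label{degree}
\prod_{i=0}^{r-1}\prod_{j=1}^{r}\frac{k-r+i+j}{i+j}\ \ge\ \Big(\frac k{2r}\Big)^{r^2},
\end{equation}
see \cite[Example 14.4.14]{Ful}. Second, its ideal has a squarefree initial ideal \cite{Stu}. Obtaining real solutions from a Gr\"obner degeneration is a known technique \cite{Sot}.

\begin{Lemma}\label{det}
For $1\le r<k$ there is a quadratic map $G:\R^{r^2}\to\Sy^k$ such that $\lambda_1(G)$ is nonnegative and has at least $(k/2r)^{r^2}$ isolated zeros.
\end{Lemma}

\begin{proof}
The Gr\"obner degeneration \cite[Theorem 15.17]{Eis} is a flat family $V_\varepsilon$ over the line, defined over $\R$. For $\varepsilon\ne0$, the fiber $V_\varepsilon$ is obtained from $V$ by multiplying the coordinates by powers of $\varepsilon$. The fiber $V_0$ is a reduced union of coordinate subspaces with the same dimension and degree as $V$. So exactly $\deg V$ of its components have codimension $r^2$.

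A generic real affine subspace of dimension $r^2$ meets each of these components transversally, at a real point that lies on no other component. At these points $V_0$ is smooth, so the flat family is smooth. By the implicit function theorem, the intersection points persist as real transversal intersections for small real $\varepsilon\ne0$. Undoing the scaling, we get a real affine subspace that meets $V$ transversally at $\deg V$ real points. After a small perturbation it also misses the matrices of rank below $k-r$, which have codimension $(r+1)^2$.

Parametrize this subspace by an affine map $A(x)$, $x\in\R^{r^2}$. Multiply $A$ on both sides by generic constant matrices, so that its leading block $A_{11}$ of order $k-r$ is invertible at all the intersection points. Near them, $S(x)=0$ exactly when $A(x)\in V$. Apply Lemma \ref{real}(b), with $\Omega$ a union of small balls, and use \eqref{degree}.
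\end{proof}

The next lemma gains one more factor of the matrix order by placing wells at different levels. It is in the spirit of Hilbert's construction of real curves by successive small perturbations; compare \cite{DIK}.

\begin{Lemma}\label{stair}
For $k\ge2$ there is a quadratic map $G:\R\to\Sy^{2k}$ such that $\lambda_1(G)$ has $k(k-1)$ disjoint wells.
\end{Lemma}

\begin{proof}
We choose affine functions $a_1,\dots,a_k$ and polynomials $\sigma_1,\dots,\sigma_k$ of degree $k$ inductively. Put
\[
\varphi_j:=\lambda_1\big(\diag(a_1,\dots,a_j)+(\sigma_1,\dots,\sigma_j)^T(\sigma_1,\dots,\sigma_j)\big).
\]
The induction hypothesis is that $\varphi_j$ has $j(k-1)$ disjoint wells, and that at some point it is smaller than its minimum over their union.

Choose a level $t$ strictly between these two values, and an interval $J$ on which $\varphi_j<t$. The interval is disjoint from the old wells. For $j=0$, put $\varphi_0=-\infty$ and take any $t$ and $J$. Let $\sigma$ have degree $k$ and zeros $z_1<\dots<z_k$ inside $J$. Surround the zeros by disjoint compact intervals $J_1,\dots,J_k\subset J$. Set
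\[
a_{j+1}(x):=t+\delta x,\qquad\sigma_{j+1}:=\varepsilon\sigma .
\]
The last diagonal entry shows that $\varphi_{j+1}(x)\ge t+\delta x+\varepsilon^2\sigma(x)^2$. At $z_i$ the matrix is block diagonal, so $\varphi_{j+1}(z_i)=t+\delta z_i$ for small $\delta$. Hence each $J_i$ is a well when $\delta=0$ and $\varepsilon>0$. When $\delta=\varepsilon=0$, we have $\varphi_{j+1}=\varphi_j>t$ on the old wells.

Take $\varepsilon>0$ small, and then $\delta>0$ small. The old wells and $J_2,\dots,J_k$ are then wells of $\varphi_{j+1}$, and on all of them $\varphi_{j+1}>t+\delta z_1=\varphi_{j+1}(z_1)$. This completes the induction.

Write $\sum_j\sigma_j(x)\xi_j=\sum_{i=0}^kx^ic_i^T\xi$. Horner's rule
\[
y_1=c_k^T\xi,\qquad y_{i+1}=xy_i+c_{k-i}^T\xi\quad(1\le i<k),\qquad S\xi=xy_k+c_0^T\xi
\]
represents $S=(\sigma_1,\dots,\sigma_k)$ as in Lemma \ref{real}, with $s=1$ and $k'=k$. Part (a) of that lemma, with $H_0=\diag(a_j)$ and $K$ large, preserves all the wells.
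\end{proof}

\begin{Theorem}\label{many}
For all $n,m\ge1$ and $p\ge2$ there is a map $G:\R^n\to\Sy^m$ of degree at most $p$ such that $G(x)\prec0$ for some $x$, and $v=[\lambda_1(G)]_+$ has at least
\[
\lfloor p/2\rfloor^n(\kappa/24)^{n+1}-1
\]
strict local minimizers with distinct positive values.
\end{Theorem}

\begin{proof}
We first find a quadratic matrix of order at most $m$ whose largest eigenvalue has at least $(\kappa/24)^{n+1}$ disjoint wells. If $\kappa\le24$, the scalar $\|x\|^2$ will do. Otherwise $m=\kappa\sqrt n$. Put $r=\lfloor\sqrt{n-1}\rfloor$ and form a block diagonal matrix as follows.
\begin{itemize}
\item For $x_1$, use Lemma \ref{stair} with $k=\lfloor m/6\rfloor$. This gives at least $(m/12)^2\ge(\kappa/12)^2$ wells.
\item For the next $r^2$ variables, use Lemma \ref{det} with $k=\lfloor m/3\rfloor$. This gives at least $(\kappa/8)^{r^2}$ isolated zeros.
\item At most $2r$ variables remain. For each, use Lemma \ref{det} in one variable with $k=\lfloor\kappa/6\rfloor$. This gives at least $\kappa/16$ isolated zeros per variable.
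\end{itemize}
Each of the three groups has total order at most $m/3$. If $n=1$, only the first group occurs and it suffices.

For $n\ge2$, let $\varphi_1(x_1)$ be the largest eigenvalue of the first block, and let $\varphi_2(x_2,\dots,x_n)\ge0$ be that of all the others. Then $\varphi_2$ has at least $(\kappa/16)^{n-1}$ isolated zeros. Surround them by disjoint closed balls on whose boundaries $\varphi_2\ge\beta>0$. Rescale the first block and add a multiple of the identity to it, so that $0<\varphi_1<\beta$ on its wells. The product of any such well with any of the balls is then a well of $\max\{\varphi_1,\varphi_2\}$. This gives at least $(\kappa/16)^{n+1}$ disjoint wells.

Next, rescale the variables so that all wells lie in $(-1,1)^n$. Replace each $x_i$ by $T_s(x_i)$, where $T_s$ is the Chebyshev polynomial of degree $s=\lfloor p/2\rfloor$. Since $T_s$ maps $s$ disjoint open intervals homeomorphically onto $(-1,1)$, each well yields $s^n$ wells. The degree is now at most $p$. Append very negative constant diagonal entries to reach order $m$.

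Finally, add $(w^Tx)I_m$ with $w$ as in Lemma \ref{tilt}. Subtract $tI_m$, where $t$ lies above the smallest of the resulting local minimum values and below all the others.
\end{proof}

\subsection{Highly degenerate points of least violation}

The classical source of large exponents is the chain $x_{i+1}=x_i^N$; see, for example, \cite{BM}. We need to compute all of its links with few auxiliary unknowns. Call a polynomial matrix $S$ an \emph{$N$-chain} if $n$ of its entries are
\[
S_i=x_i^N+R_i(x)-x_{i+1}\qquad(1\le i\le n,\ \ x_{n+1}:=0)
\]
and all other entries are zero. Here every monomial of $R_i$ must have degree at least two and be divisible by some $x_j$ with $j>i$. In particular, $R_n=0$. For $N=1$ we require $R_i=0$ for all $i$.

The second construction below lets the links share their unknowns. It uses the lattice configuration with many point--line incidences. Such configurations were used for distance preservers by Coppersmith and Elkin \cite{CE}, and ordered systems of paths of a related kind are studied in \cite{BHT}.

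\begin{Lemma}\label{chain}
Let $s\ge1$. In each of the following cases, some $sT$-chain is a Schur complement as in Lemma \ref{real}, where $A$ has degree at most $s$, $\det A_{11}=1$ and $k'+k\le m$:

(a) $T=\lceil m/n\rceil$, with $k=1$;

(b) $T$ is a suitable integer with $T\ge\kappa^{2/3}/27$.
\end{Lemma}

\begin{proof}
(a) For each $i$, put $y_{i,0}=\xi\in\R$ and $y_{i,t}=x_i^sy_{i,t-1}$ for $1\le t<T$. Take $x_i^sy_{i,T-1}-x_{i+1}\xi$ as the $i$th output. Then $k'+k=n(T-1)+1\le m$.

(b) If $\kappa<6$, part (a) suffices. Otherwise put
\[
b:=\lfloor(\kappa/6)^{1/3}\rfloor,\qquad r:=\lceil\sqrt n\rceil,\qquad\Gamma:=\{1,\dots,r\}^2 .
\]
List the vector $(1,0)$, the coprime pairs in $\{1,\dots,b\}^2$ and the vector $(0,1)$ by increasing slope, as $u_0,\dots,u_T$. The reciprocal squares of the primes sum to less than $1/2$, so
\[
b^2\ge T-1\ge b^2/2\ge(\kappa/6)^{2/3}/8\ge\kappa^{2/3}/27 .
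\]
Let $\mathcal L_t$ be the set of lines with direction $u_t$ that meet $\Gamma$. Then $|\mathcal L_0|=|\mathcal L_T|=r$. Also $|\mathcal L_t|\le2br$, because the integer $\det(u_t,a)$ takes at most $2br$ values for $a\in\Gamma$.

The linear form $\omega(a):=a_1+\sqrt2\,a_2$ is injective on $\Gamma$ and positive on every $u_t$. Number the points of $\Gamma$ by increasing $\omega$. To the $i$th point $a$ attach $x_a:=x_i$ if $i\le n$, and $x_a:=0$ otherwise. For $1\le t\le T$ define a matrix $X_t$, with rows indexed by $\mathcal L_t$ and columns by $\mathcal L_{t-1}$. Its $(\ell',\ell)$ entry is $x_a^s$ if $\ell$ and $\ell'$ cross at $a\in\Gamma$, and is zero otherwise.

The entries of $X_T\cdots X_1$ are indexed by a vertical and a horizontal line, that is, by a point $a\in\Gamma$. The entry at $a$ is a sum of monomials $\prod_{t=1}^Tx_{a_t}^s$. There is one for each sequence of lines $\ell_t\in\mathcal L_t$ such that $\ell_0$ and $\ell_T$ pass through $a$ and each crossing point $a_t:=\ell_{t-1}\cap\ell_t$ lies in $\Gamma$.

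We claim that if $\omega(a_t)\le\omega(a)$ for all $t$, then $a_t=a$ for all $t$. Let $z_t$ be the point at which $\ell_t$ meets the line $\{\omega=\omega(a)\}$. Then $z_0=z_T=a$, and
\[
z_t-z_{t-1}=\big(\omega(a)-\omega(a_t)\big)\Big(\frac{u_t}{\omega(u_t)}-\frac{u_{t-1}}{\omega(u_{t-1})}\Big).
\]
The second coordinate of $u_t/\omega(u_t)$ increases strictly with $t$. So the second coordinates of these differences are nonnegative and sum to zero. Hence $\omega(a_t)=\omega(a)$ for all $t$, and the claim follows.

Thus the entry at $a$ is $x_a^{sT}$ plus monomials of degree $sT\ge2$, each containing the variable of a later point. In particular, the entries beyond the first $n$ vanish. Let $Z(x)$ have $x_{i+1}$ in the $i$th position for $i<n$, and zeros elsewhere. Then $S:=X_T\cdots X_1-Z$ is an $sT$-chain. It is computed by
\[
y_0=\xi\in\R^r,\qquad y_t=X_ty_{t-1}\quad(1\le t<T),\qquad S\xi=X_Ty_{T-1}-Z\xi .
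\]
Finally, $k'+k\le2b^3r+r\le6b^3\sqrt n\le m$.
\end{proof}

\begin{Theorem}\label{flat}
Let $n,m\ge1$ and $p\ge2$. Let $T$ be as in either case of Lemma \ref{chain}, and put $E_0:=2(\lfloor p/2\rfloor T)^n$. There is an infeasible problem \eqref{nsdp} of degree at most $p$, with $l=0$ and $f(x)=-x_1$, for which the origin is an isolated global minimizer of $v$ and the following hold.

(a) At the origin, none of the three inequalities of Theorem \ref{loj}, the first taken with $\rho=0$, holds with an order $E\in[1,E_0)$.

(b) For each small $\theta>0$ there is a starting point of norm $O(\theta)$ from which Algorithm 1 with $\rho=0$ needs at least $c\,\theta^{-(E_0-2)}$ iterations to come closer than $\theta/2$ to a global minimizer of $v$.

For $T=\lceil m/n\rceil$, the problem can be chosen with $\nu(0)=1$.
\end{Theorem}

\begin{proof}
Let $S$ be the $N$-chain of Lemma \ref{chain}, with $s=\lfloor p/2\rfloor$ and $N=sT$. By the implicit function theorem, the equations $S_1=\dots=S_{n-1}=0$ define an analytic curve $x(\theta)$ near the origin, with $x_1(\theta)=\theta$. We claim that on this curve, for small $\theta$,
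\begin{equation}\label{orders}
\tfrac23|x_i|^N\le|x_{i+1}|\le2|x_i|^N\quad\text{and}\quad|x_{i+1}|\le|x_i|\qquad(1\le i<n).
\end{equation}
This is obvious for $N=1$. For $N\ge2$ use downward induction on $i$. The later inequalities give $|x_j|\le|x_{i+1}|$ for all $j>i$. Hence $|R_i|\le C\|x\|\,|x_{i+1}|\le\frac12|x_{i+1}|$, and $S_i=0$ gives \eqref{orders}.

It follows that $|S_n|=|x_n|^N$ lies between two positive multiples of $|\theta|^{N^n}$ on the curve. In particular, the origin is an isolated zero of $S$.

Take $G_K$ from Lemma \ref{real}(b), with $\Omega$ the unit ball. Let $G$ be $G_K+I$, padded with zeros to order $m$. Then $v=1+\lambda_1(G_K)\ge1$, the origin is isolated in $\{v=1\}$, and
\begin{equation}\label{curve}
v(x(\theta))-1\le C|\theta|^{E_0}.
\end{equation}
At the origin $S=0$, so for large $K$ the form $Q$ vanishes only where $w=0$. Thus $\nu(0)=k$, which equals $1$ in case (a) of Lemma \ref{chain}.

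(a) Since $f(x(\theta))=-\theta$, estimate \eqref{curve} excludes inequality (c) of Theorem \ref{loj} for $E<E_0$. The proof of that theorem derives (c) from (b), and (b) from (a), for any order $E\ge1$.

(b) Start at $x_0=x(\theta)$. The line search and \eqref{pred} give $v(x_j)-v(x_{j+1})\ge\frac12\eta b_1\|x_{j+1}-x_j\|^2$. By the Cauchy--Schwarz inequality, $v\ge1$ and \eqref{curve}, we get $\|x_j-x_0\|^2\le Cj\,\theta^{E_0}$. For small $\theta$, the distance from $x_0$ to $\{v=1\}$ is $\|x_0\|\ge\theta$. The iterates must therefore move by at least $\theta/2$, which requires $j\ge c\,\theta^{2-E_0}$.
\end{proof}

Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{Worst cases for $l=0$ and $p\ge2$, with $s=\lfloor p/2\rfloor$ and $\kappa=\max\{1,m/\sqrt n\}$}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Quantity & Lower bound & Upper bound & Theorems\\
\midrule
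Positive stationary values of $v$ & $s^n(\kappa/24)^{n+1}-1$ & $p^n(27\kappa)^{n+1}$ & \ref{many}, \ref{count}\\
Order when $\nu(\bar x)=1$ & $2(s\lceil m/n\rceil)^n$ & $(28p\max\{1,m/n\})^n$ & \ref{flat}, \ref{loj}\\
Order in general & $2(s\max\{\lceil m/n\rceil,\kappa^{2/3}/27\})^n$ & $(28p\kappa)^n$ & \ref{flat}, \ref{loj}\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{s7}

For polynomial NSDP with $p\ge2$ and $l\le n$, we have determined the largest number of stationary values of the violation up to a factor $2^{O(n)}$. The growth in $m/\sqrt n$ already occurs for strictly feasible quadratic problems, where every positive stationary value is a false indication of infeasibility. The same parameter bounds the flatness of the violation. It therefore bounds the rate of the feasibility phase and the sensitivity of the objective to an excess of violation.

Three limitations remain. The lower bounds say little when $p\kappa$ is below an absolute constant and $p\le3$. Theorem \ref{rate} concerns a fixed $\rho$, and does not cover the two-phase method of \cite{FC} with a general objective. Finally, when the largest eigenvalue has high multiplicity, the dependence of the worst order on $\kappa$ is only located between $\kappa^{2n/3}$ and $\kappa^n$. An $N$-chain computed by an affine matrix with $O(N\sqrt n)$ columns would close this gap.

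\end{document}
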